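# Voronoi Weights and the Curse of Dimensionality in Random Sampling of Trigonometric Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting each sample by the volume of its Voronoi cell is a standard way to precondition the reconstruction of a trigonometric polynomial. For degree $m$ in $d$ variables and $n$ uniform random points in the unit cube, the known bound on the condition number of the weighted normal matrix requires roughly $d^d$ samples per unknown. We show that the true order is $d^{d/3}$, up to a factor exponential in $d$ whose base we determine. Near the threshold the logarithm of the condition number equals $\alpha_m d\,n^{-3/d}+o(1)$, with an explicit constant $\alpha_m$. The curse is caused by the boundary of the cube. If the cells are formed on the torus, then $const\cdot D\ln^3D$ samples suffice for any $D$ frequencies in any number of variables.

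## 1 Introduction

Let $U$ be the $n\times D$ Fourier matrix formed from $D$ frequencies and $n$ random points of $[0,1]^d$. Let $W$ be the diagonal matrix of the volumes of the Voronoi cells of these points. We determine how many points are needed for $T^w=U^*WU$ to be well conditioned when $d$ is large.

The weights come from the theory of irregular sampling, where they compensate for clusters and gaps [7, 8]. Building on [3], Gröchenig, Pötscher and Rauhut [9] showed that for polynomials of degree $m$ the matrix $T^w$ is well conditioned once $n$ is roughly $(\pi d)^dD\ln D$. They pointed out that this bound carries the curse of dimensionality, and then proved that the unweighted matrix $U^*U$ needs only $const\cdot D\ln D$ points. Since the weights are meant to improve on equal weights, one might expect the superexponential factor to be a defect of the proof. We ask whether this is so, and find that only part of it is.

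(i) As $d\to\infty$, the number $n^*$ of samples needed for condition number at most $\chi$ satisfies
$$(n^*)^{1/d}\sim(\alpha_md/\ln\chi)^{1/3},$$
where $\alpha_m$ is explicit and of order $m^3$. The degree may grow almost arbitrarily fast with $d$ (Section 4).

(ii) If the oversampling rate $n/D$ is at most exponential in $d$, then the condition number of $T^w$ is exponentially large in $d$. In most of this range the unweighted matrix has condition number close to $1$.

(iii) If distances are measured modulo $1$, the curse disappears for every set of frequencies (Section 3).

The proofs separate fluctuation from bias. A matrix Efron–Stein inequality controls the fluctuation. For the bias we show that $\mathbb ET^w$ agrees, up to a factor $1+o(1)$ in the semidefinite order, with the $d$-th tensor power of a one-dimensional Toeplitz matrix. Related work and the origin of the tools are discussed in Section 4.1.

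**Notation.** We write $\Vert\cdot\Vert_2$ for the Euclidean and $L^2$ norms, $\Vert\cdot\Vert$ for the operator norm, and $\preceq$ for the semidefinite order. The condition number is $\operatorname{cond}=\lambda_{\max}/\lambda_{\min}$, which is infinite for a singular matrix. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Random Sampling With Voronoi Weights

Let $\Gamma\subset\mathbb Z^d$ have $D$ elements, and let $x_1,\dots,x_n$ be independent and uniformly distributed on $\Omega=[0,1]^d$. The rows of $U$ are $u(x_t)$, where $u(x)=(e^{2\pi ik\cdot x})_{k\in\Gamma}$. Put $P(x)=u(x)^*u(x)$. If $f(x)=\sum_{k\in\Gamma}a_ke^{2\pi ik\cdot x}$, then $a^*P(x)a=|f(x)|^2$.

For $y\in\Omega$ let $\nu(y)$ be the sampling point nearest to $y$ in the Euclidean distance. Let $w_t$ be the volume of the cell $\{y\in\Omega:\nu(y)=x_t\}$. The matrix of [9, Section 2] is
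$$T^w=\sum_{t=1}^nw_tP(x_t)=\int_\Omega P(\nu(y))\,dy .$$
Its trace is $D$, so $\lambda_{\max}(T^w)\ge1$. We write $T^{\rm per}$ for the matrix obtained in the same way from the distance $\min_{l\in\mathbb Z^d}\Vert x-y-l\Vert_2$.

The known result, which we quote for comparison only, is the following [9, Theorem 2.2].

**Theorem 2.1.** *Let $\Gamma=\{-m,\dots,m\}^d$, $0<\beta<1$ and $\Xi=(2\pi dm/(\beta\ln2))^d$. If $n\ge\Xi\ln(\Xi/\delta)$, then $\operatorname{cond}(T^w)\le(1-2^{\beta-1})^{-2}$ with probability at least $1-\delta$.*

It leaves three questions open.

1. Is a superexponential oversampling rate necessary?
2. If so, what is the correct rate?
3. Does the answer change for $T^{\rm per}$?

We record two facts for later use. Let $v(y,r)=|\{x\in\Omega:\Vert x-y\Vert_2\le r\}|$. For $r\le\sqrt d$ this set contains a cube of side $r/\sqrt d$, and the Euclidean unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence
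$$(r/\sqrt d)^d\le v(y,r)\le(5r/\sqrt d)^d,\qquad 0\le r\le\sqrt d.\tag{2.1}$$

Next, put $\kappa(v)=n(1-v)^{n-1}$ on $[0,1]$ and $\kappa(v)=0$ for $v>1$. The density of $\nu(y)$ at $x$ is $K(y,x)=\kappa(v(y,\Vert x-y\Vert_2))$. Therefore
$$a^*(\mathbb ET^w)a=\iint|f(x)|^2K(y,x)\,dy\,dx.\tag{2.2}$$

## 3 Exponential Inequalities For Weighted Second Moment Matrices

In this section $\Gamma$ is arbitrary. We use the following inequality of Paulin, Mackey and Tropp [11, Theorem 4.2].

*Let $X$ be a bounded, centered, hermitian matrix function of independent variables $x_1,\dots,x_n$. Let $X^{(t)}$ arise by replacing $x_t$ with an independent copy, and put $Y=\frac12\sum_t\mathbb E[(X-X^{(t)})^2\mid x_1,\dots,x_n]$. Then $\mathbb E\operatorname{Tr}X^{2p}\le(4p-2)^p\,\mathbb E\operatorname{Tr}Y^p$ for all $p\in\mathbb N$.*

For $D\times D$ matrices and $p\ge\ln D$ this gives
$$(\mathbb E\Vert X\Vert^{2p})^{1/p}\le4ep\,(\mathbb E\Vert Y\Vert^p)^{1/p}.\tag{3.1}$$

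**Theorem 3.1.** *Let either $T=T^{\rm per}$ and $\Theta=1$, or $T=T^w$ and $\Theta=5^d$. Let $0<\delta\le1/2$, $n\ge2$ and $L=\ln(n/\delta)$. If $\Theta^2DL^3\le cn$, then with probability at least $1-\delta$,*
$$\Vert T-\mathbb ET\Vert\le C\,\Theta\,\big(\Vert\mathbb ET\Vert\,DL^3/n\big)^{1/2}.$$

**Proof.** Put $v_-=3L/n$ and $v_+=\Theta v_-\le1$. Choose $r$ so that every ball of radius $r$ in $\Omega$ has volume between $v_-$ and $v_+$. This is possible by translation invariance in the periodic case and by (2.1) in the other.

Let $\tilde T$ be the integral of $P(\nu(y))$ over those $y$ that are within distance $r$ of $\nu(y)$. Then $\tilde T\preceq T$ and
$$\mathbb E\operatorname{Tr}(T-\tilde T)\le De^{-3L}.\tag{3.2}$$
Write $\tilde T_{-t}=\int P_{-t}(y)\,dy$ for the same truncated integral formed without $x_t$.

Inserting a point $x'$ into the sample without $x_t$ changes $\tilde T_{-t}$ by $|F|P(x')-\int_FP_{-t}$. Here $F$ is the cell of $x'$ intersected with the ball of radius $r$ about $x'$. Both terms are nonnegative definite with trace at most $Dv_+$. So the square of the change is at most
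$$2Dv_+\Big(v_+P(x')+\int_FP_{-t}(y)\,dy\Big).\tag{3.3}$$

First take $x'=x_t$, and call the corresponding sets $F_t$. They are disjoint, and $P_{-t}(y)$ involves $x_s$ only if $y$ is within distance $r$ of $x_s$. Thus
$$T_2:=\sum_t\int_{F_t}P_{-t}\preceq v_+U^*U,$$
and the sum of (3.3) over $t$ is at most $4Dv_+^2U^*U$.

Next take $x'$ uniform and independent. Then $\mathbb EP(x')=I$ and $\mathbb P(y\in F)\le v_+$, so the mean of (3.3) over $x'$ is at most $2Dv_+^2(I+\tilde T_{-t})$. Moreover $\sum_t\tilde T_{-t}=(n-1)\tilde T+T_2$. For $X=\tilde T-\mathbb E\tilde T$ and $S=n^{-1}U^*U$ we conclude that
$$Y\preceq6Dnv_+^2\,(I+\tilde T+S).$$

Let $p=\lceil L\rceil$. For the centered matrix $S-I$ the corresponding $Y$ is at most $(D/n)(S+I)$. Since $n\ge pD$, inequality (3.1) gives $(\mathbb E\Vert S\Vert^p)^{1/p}\le C$.

Now put $M_p=(\mathbb E\Vert X\Vert^{2p})^{1/(2p)}$. Since $\Vert\mathbb ET\Vert\ge1$, a second use of (3.1) yields
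$$M_p^2\le C\,\Theta^2DL^3n^{-1}\,(\Vert\mathbb ET\Vert+M_p).$$
So $M_p$ obeys the asserted bound. By Markov's inequality and (3.2), we have $\Vert X\Vert\le eM_p$ and $\operatorname{Tr}(T-\tilde T)\le1/n$ outside an event of probability $\delta$. The theorem follows. ∎

Translation invariance gives $\mathbb ET^{\rm per}=I$. This answers Question 3.

**Corollary 3.2.** *Let $\Gamma\subset\mathbb Z^d$ have $D$ elements and let $0<\varepsilon,\delta\le1/2$. If*
$$n\ge C\varepsilon^{-2}D\ln^3\big(D/(\varepsilon\delta)\big),$$
*then $\Vert T^{\rm per}-I\Vert\le\varepsilon$ with probability at least $1-\delta$. The constant depends neither on $d$ nor on $\Gamma$.*

We do not claim that the power of the logarithm is optimal.

## 4 The Weights on the Cube Revisited

From now on $\Gamma=\{-m,\dots,m\}^d$ with $m\ge1$, and $N=2m+1$, so that $D=N^d$. Put $s_j=\sum_{|k|\le m}k^j$ and
$$\gamma=\int_0^\infty\frac{r\varphi(r)}{\Phi(r)}\,dr\approx0.478,\qquad\alpha_m=\frac{4\pi^2\gamma}{(2\pi e)^{3/2}}\Big(3s_2+\sqrt{Ns_4}\Big).$$
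Then $cN^3\le\alpha_m\le CN^3$. For example, $\alpha_1\approx2.26$.

**Theorem 4.1.** *Let $d\to\infty$, let $m$ and $n$ depend on $d$, and put $\tau=\alpha_md\,n^{-3/d}$.*

*(a) If $\tau\le\ln^2d$ and $\ln N\le e^d$, then $\ln\operatorname{cond}(T^w)-\tau\to0$ in probability.*

*(b) If $\tau\ge\ln^2d$, then $\operatorname{cond}(T^w)\ge e^{c\tau}$ with probability tending to $1$.*

If $n\le R^dD$ for a fixed $R$, then $\tau\ge cd/R^3$, so (b) gives statement (ii) of the introduction. Applying the theorem along subsequences, with $\tau$ above and below $\ln\chi$, answers Questions 1 and 2.

**Corollary 4.2.** *Fix $\chi>1$ and $0<\delta<1$, and assume $\ln N\le e^d$. Let $n^*$ be the least $n$ for which $\operatorname{cond}(T^w)\le\chi$ with probability at least $1-\delta$. Then*
$$n^*=\Big((1+o(1))\,\frac{\alpha_md}{\ln\chi}\Big)^{d/3}\qquad(d\to\infty).$$

*Remark 4.1.* The exponent has a simple explanation. In each coordinate the weights displace mass within a boundary layer of width $\sigma\asymp n^{-1/d}$. The effect of order $\sigma$ vanishes because mass is conserved. The effects of order $\sigma^2$ at $0$ and at $1$ cancel because $f$ is periodic. The effect of order $\sigma^3$ survives, and it is compounded over $d$ coordinates. □

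### 4.1 Comparison With Other Results

Theorem 2.1 rests on a deterministic estimate in terms of the largest gap, in the tradition of [3, 7, 8]. Corollary 4.2 lowers the leading factor in the oversampling rate from $d^d$ to $d^{d/3}$ and shows that nothing further can be gained. We know of no earlier superexponential lower bound for $T^w$. The limit $d\to\infty$ for the unweighted matrix is studied in [10].

Voronoi weights also occur in statistics as nearest neighbour matching [1]. Viel, Truquet and Yamane [13] bound their bias by $O(n^{-2/d})$ for a fixed smooth function, boundary effects included, with constants that depend on $d$. The volume of a single cell is analyzed in [5], with $n\to\infty$ at fixed $d$. These results do not cover the joint limit considered here.

It is known in rate-distortion theory that the nearest word in a large random codebook behaves like a sample from an exponentially tilted product law [4, 14]. We borrow this idea. We also use tilting as in [2], and the comparison of spheres with Gaussian measures as in [6]. The additional work lies in reaching a factor $1+o(1)$, uniformly over all polynomials $f$, when the tilt depends on the point $y$.

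### 4.2 Truncated Gaussian Kernels

For $y,s\in[0,1]$ and $\sigma>0$ define
$$Z_\sigma(y)=\int_0^1e^{-(s-y)^2/2\sigma^2}ds,\qquad p_\sigma(y,s)=\frac{e^{-(s-y)^2/2\sigma^2}}{Z_\sigma(y)},\qquad q_\sigma(s)=\int_0^1p_\sigma(y,s)\,dy.$$
Let $\xi$ have density $p_\sigma(y,\cdot)$, and put
$$Q=\frac{(\xi-y)^2}{2\sigma^2},\qquad\mu_\sigma(y)=\mathbb EQ,\qquad h_\sigma(y)=\ln Z_\sigma(y)+\mu_\sigma(y).$$
For vectors $y,x$, the symbol $p_\sigma(y,x)$ means the product over the coordinates, while $\mu_\sigma(y)$ and $h_\sigma(y)$ mean the sums.

In one variable, integration by parts gives $\mu_\sigma\le1/2$, and differentiation gives $\sigma\partial_\sigma h_\sigma=2\operatorname{Var}Q$. Also
$$\ln Z_\sigma(0)\le h_\sigma(y)\le\ln(\sigma\sqrt{2\pi e}).\tag{4.1}$$
For bounded $\sigma$ we have $Z_\sigma\ge c\sigma$, hence $q_\sigma\le C$ and $\mathbb EQ^2\le C$. With $\bar y=\min(y,1-y)$, we then also have
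$$Z_\sigma(y)=\sigma\sqrt{2\pi}\,\big(1-O(e^{-c\bar y^2/\sigma^2})\big),\qquad\mu_\sigma(y)=\tfrac12-O(e^{-c\bar y^2/\sigma^2}).\tag{4.2}$$

For a function $g$ on $[0,1]$ let $\mathcal T[g]=\int_0^1g(s)P(s)\,ds$, where $P(s)$ is the $N\times N$ matrix belonging to one variable. For $g\ge0$ we will repeatedly use
$$\int_\Omega|f(x)|^2\prod_jg(x_j)\,dx=a^*\mathcal T[g]^{\otimes d}a\le\Vert\mathcal T[g]\Vert^d\,\Vert f\Vert_2^2 .\tag{4.3}$$
Put $M_\sigma=\mathcal T[q_\sigma]$ and $A=((k-l)^2)_{|k|,|l|\le m}$.

**Lemma 4.3.** *If $N\sigma\le1$, then*
$$\Vert M_\sigma-I+4\pi^2\gamma\sigma^3A\Vert\le C(N\sigma)^5,\qquad\Vert\sigma\partial_\sigma M_\sigma\Vert\le C(N\sigma)^3.\tag{4.4}$$
*The extreme eigenvalues of $A$ are $s_2+\sqrt{Ns_4}$ and $-2s_2$. Moreover, $-\sigma^{-3}\int_0^1\cos(2\pi s)q_\sigma(s)\,ds$ has a positive lower bound on every bounded set of values of $\sigma$.*

**Proof.** We write $\simeq$ for equality up to an error that is $O(e^{-c/\sigma^2})$ together with its derivative in $\sigma$. Let $\zeta=1/\Phi-1$. From $Z_\sigma(y)=\sigma\sqrt{2\pi}\,(\Phi(y/\sigma)+\Phi((1-y)/\sigma)-1)$ we obtain
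$$\sigma\sqrt{2\pi}/Z_\sigma(y)\simeq1+\zeta(y/\sigma)+\zeta((1-y)/\sigma).$$
Therefore $q_\sigma(s)\simeq1+\omega(s/\sigma)+\omega((1-s)/\sigma)$, where
$$\omega(t)=\int_0^\infty\varphi(t-r)\zeta(r)\,dr-(1-\Phi(t)),\qquad|\omega(t)|\le Ce^{-ct^2}.$$
Since $\zeta\Phi=1-\Phi$, we have $\int_0^\infty\omega=0$. Since $\int_0^\infty t^2\varphi(t-r)\,dt=(r^2+1)\Phi(r)+r\varphi(r)$, we have
$$\int_0^\infty t^2\omega(t)\,dt=\int_0^\infty(1-\Phi(r))\,dr+\int_0^\infty r\varphi(r)\zeta(r)\,dr=\gamma.$$

Put $G(s)=P(s)+P(-s)-2P(0)$. By periodicity and $\int_0^\infty\omega=0$,
$$M_\sigma\simeq I+\sigma\int_0^\infty\omega(t)G(\sigma t)\,dt.$$
Now $P''(0)=-4\pi^2A$ and $\Vert P^{(j)}\Vert\le CN^{j+1}$ for $j\le4$. Taylor's formula gives both estimates in (4.4).

Let $\mathbf1,\mathbf k,\mathbf k^2$ be the column vectors with entries $1,k,k^2$. Then $A=\mathbf k^2\mathbf1^*+\mathbf1(\mathbf k^2)^*-2\mathbf k\mathbf k^*$, and $\mathbf k$ is orthogonal to the other two vectors. The nonzero eigenvalues are therefore $-2s_2$ and $s_2\pm\sqrt{Ns_4}$. The smallest is $-2s_2$, because $Ns_4\le Nm^2s_2\le3s_2^2$.

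Finally, let $g(s)=\cos2\pi s$. Symmetrizing in $s$ and $y$ gives
$$\int_0^1gq_\sigma=\frac12\iint\big(g(s)-g(y)\big)\Big(\frac1{Z_\sigma(y)}-\frac1{Z_\sigma(s)}\Big)e^{-(s-y)^2/2\sigma^2}\,dy\,ds.$$
This is negative, because $g$ and $1/Z_\sigma$ both increase strictly with $|s-\frac12|$. It is continuous in $\sigma$, and by (4.4) it is asymptotic to $-4\pi^2\gamma\sigma^3$ as $\sigma\to0$. ∎

### 4.3 Proof of Theorem 4.1(b)

In the rest of the paper $d$ is large. Put
$$\sigma_0=\frac{n^{-1/d}}{\sqrt{2\pi e}},\qquad\eta=N\sigma_0,$$
so that $\tau$ is of order $d\eta^3$.

Fix $y\in\Omega$ and $\sigma>0$. Let $Q_1,\dots,Q_d$ be independent versions of the variable $Q$ belonging to $y_1,\dots,y_d$, and let $Q_0$ be an independent standard exponential variable. The density of $Q_0+\dots+Q_d$ is
$$\rho(z)=e^{-z}\,v(y,\sigma\sqrt{2z})\prod_jZ_\sigma(y_j)^{-1},$$
and $\rho\le1$. For $z=\Vert x-y\Vert_2^2/2\sigma^2$ and $v=v(y,\sigma\sqrt{2z})$ this reads
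$$v=\frac{\rho(z)}{p_\sigma(y,x)}=\rho(z)\exp\big(z-\mu_\sigma(y)+h_\sigma(y)\big).\tag{4.5}$$

**Lemma 4.4.** *Let $n\ge3^d$ and $\Sigma=\{\sigma_0e^{i/d}:i\in\mathbb Z,\ |i|\le C_0d\}$, with a suitable absolute constant $C_0$. With $v=v(y,\Vert x-y\Vert_2)$,*
$$K(y,x)\le K_0(y,x)+Cd\,v\kappa(v)\sum_{\sigma\in\Sigma}p_\sigma(y,x),$$
*where $K_0\ge0$ and $\sup_x\int K_0(y,x)\,dy\le2^{1-d}$. Also $v\kappa(v)\le1$.*

**Proof.** The last claim holds because $v\kappa(v)$ is a binomial probability.

Let $K_0$ be the part of $K$ where $nv\notin[10^{-d},(4/3)^d]$. By (2.1), for fixed $x$ the set of $y$ with $v\le s$ has measure at most $5^ds$. So the small values of $v$ contribute at most $2^{-d}$ to $\int K_0\,dy$. Splitting the large values dyadically, we see that they contribute at most
$$\sum_{j\ge0}5^d\,2^{j+1}(4/3)^d\exp\big(-2^{j-1}(4/3)^d\big)\le2^{-d}.$$

For the remaining pairs $(y,x)$, choose $\sigma$ such that $z=\mu_\sigma(y)+1$. This is possible by the intermediate value theorem, and it makes $z$ the mean of $\rho$.

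The set $\{(x,z):x\in\Omega,\ \Vert x-y\Vert_2^2\le2\sigma^2z\}$ is convex. The volumes of the sections of a convex set form a log-concave function [12], so $\rho$ is log-concave. We apply Jensen's inequality and the fact that the exponential law maximizes entropy on $[0,\infty)$ for a given mean. This gives
$$\ln\rho(z)\ge\int\rho\ln\rho\ge-\ln(ez)\ge-\ln\big(e(d/2+1)\big).$$
Now (4.5) yields $1/v\le Cd\,p_\sigma(y,x)$ and
$$e^{h_\sigma(y)}/(d/2+1)\le v\le e^{1+h_\sigma(y)}.$$

By (4.1), the upper bound implies $\sigma\ge\sigma_0/11$. The lower bound implies $Z_\sigma(0)\le2n^{-1/d}\le2/3$. Since $Z_\sigma(0)$ increases to $1$, it follows first that $\sigma\le C$, and then that $\sigma\le C\sigma_0$.

Finally, $Z_\sigma/\sigma$ decreases in $\sigma$. Hence $p_\sigma(y,x)\le e\,p_{\sigma'}(y,x)$ for $\sigma\le\sigma'\le e^{1/d}\sigma$, and we may round $\sigma$ up to an element of $\Sigma$. ∎

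We now prove (b). If $n<D$, then $T^w$ is singular. So assume $n\ge D$, which gives $\eta\le1$ and $\tau\le Cd$. We claim that there is a univariate polynomial $f_1$ of degree at most $m$, with $\Vert f_1\Vert_2=1$, such that
$$\int_0^1|f_1|^2q_\sigma\le1-c\eta^3\qquad\text{for all }\sigma\in\Sigma.$$

Let $\epsilon$ be a small absolute constant. If $m<1/\epsilon$, take $|f_1(s)|^2=1+\cos2\pi s$ and use the last assertion of Lemma 4.3. Otherwise put $m'=\lfloor\epsilon m\rfloor$, and take as coefficients of $f_1$ the top eigenvector of the matrix $A$ for degree $m'$. By (4.4) the integral is at most $1-c(m'\sigma)^3+C(m'\sigma)^5$. Since $m'\sigma\le C\epsilon$, the claim follows.

Let $a$ be the coefficient vector of $\prod_jf_1(x_j)$. By (2.2) and Lemma 4.4,
$$\mathbb E\,a^*T^wa\le2^{1-d}+Cd^2e^{-cd\eta^3}\le e^{-c\tau},$$
where we used $\ln^2d\le\tau\le Cd$. Markov's inequality and $\lambda_{\max}(T^w)\ge1$ complete the proof. ∎

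### 4.4 Proof of Theorem 4.1(a)

Part (a) will be deduced from a description of the entire expected matrix. Write $M=M_{\sigma_0}$.

**Theorem 4.5.** *If $d\to\infty$ and $\tau\le\ln^2d$, then, with no restriction on $m$,*
$$(1-o(1))\,M^{\otimes d}\preceq\mathbb ET^w\preceq(1+o(1))\,M^{\otimes d}.$$

**Proof.** Put
$$\ell=\ln^2d,\qquad b=\ell\sigma_0,\qquad\mathcal B=\{s\in[0,1]:\bar s\le3b\},\qquad J(x)=\{j:x_j\in\mathcal B\}.$$
Then $\eta^3\le C\ell/d$ and $Nb\le C\ell^{4/3}d^{-1/3}$. By (4.4),
$$e^{-C\ell}I\preceq M_\sigma^{\otimes d}\preceq e^{C\ell}I\qquad(\sigma\in\Sigma).\tag{4.6}$$

Call a set $\mathcal E\subset\Omega^2$ *negligible* for a nonnegative kernel if the integral over $\mathcal E$ of $|f(x)|^2$ times the kernel is at most $e^{-c\ell^2}\Vert f\Vert_2^2$ for all $f$. By (4.6), such a contribution is $o(1)\,a^*M^{\otimes d}a$. All $o(1)$ terms below are uniform.

*Step 1: Negligible sets.* For $\sigma\in\Sigma$ define
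$$\psi_\sigma(y,s)=\mathbf 1\{s\in\mathcal B,\ |s-y|\le b\}\Big(\frac{(s-y)^2}{2\sigma^2}-\mu_\sigma(y)\Big).$$
We show that the following sets are negligible for $p_\sigma$:
$$\mathcal E_1=\{\max_j|x_j-y_j|>b\},\qquad\mathcal E_2=\{|J(x)|>d^{0.7}\},\qquad\mathcal E_3(\sigma)=\Big\{\Big|\sum_j\psi_\sigma(y_j,x_j)\Big|>d^{0.4}\Big\}.$$

For $\mathcal E_1$, note that $\int_{|s-y|>b}p_\sigma(y,s)\,dy\le Ce^{-c\ell^2}$. A union bound over $j$ then gives the estimate $Cde^{-c\ell^2}\Vert M_\sigma\Vert^{d-1}$.

For $\mathcal E_2$, apply (4.3) to $(1+\mathbf 1_{\mathcal B})q_\sigma$. Since $\Vert\mathcal T[\mathbf 1_{\mathcal B}q_\sigma]\Vert\le CNb$, we obtain the estimate $2^{-d^{0.7}}\exp(C\ell+CdNb)$. This suffices, as $dNb\le C\ell^{4/3}d^{2/3}$.

For $\mathcal E_3(\sigma)$, put $g(s)=\int\psi_\sigma(y,s)p_\sigma(y,s)\,dy$, and let $g_0$ be the same integral without the indicator. We have $\int_0^1g_0=0$ by the definition of $\mu_\sigma$. For the untruncated Gaussian kernel on $\mathbb R$ the analogue of $g_0$ vanishes identically, so (4.2) gives $|g_0(s)|\le Ce^{-c\bar s^2/\sigma^2}$. Also $|g-g_0|\le Ce^{-c\ell^2}$ on $\mathcal B$. Together these give $|\int g|\le Cbe^{-c\ell^2}$.

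Moreover $|\psi_\sigma|\le C\ell^2$, and $\Vert P(s)-P(0)\Vert\le CN^2b$ on $\mathcal B$. Hence
$$\Vert\mathcal T[g]\Vert\le CNbe^{-c\ell^2}+C\ell^2(Nb)^2.$$
For $\lambda=\pm d^{-1/3}$ we use $e^{\lambda\psi_\sigma}\le1+\lambda\psi_\sigma+\lambda^2\psi_\sigma^2$ and obtain
$$\Big\Vert\mathcal T\Big[\int e^{\lambda\psi_\sigma}p_\sigma\,dy\Big]\Big\Vert\le\Vert M_\sigma\Vert+|\lambda|\,\Vert\mathcal T[g]\Vert+C\lambda^2\ell^4Nb\le1+\frac{C\ell^6}{d}.$$
By (4.3) and the exponential Markov inequality, $\mathcal E_3(\sigma)$ contributes at most $2\exp(C\ell^6-d^{1/15})$.

By Lemma 4.4, the sets $\mathcal E_1$ and $\mathcal E_2$ are also negligible for $K$. So is $\mathcal E_4=\{|\ln(nv)|>\ell^2\}$, because $v\kappa(v)\le e^{-\ell^2}$ on this set.

*Step 2: A variance adapted to $y$.* Let $y_j^*=\bar y_j$ if $\bar y_j<2b$, and $y_j^*=1/2$ otherwise. Let $\sigma(y)$ be the smallest number $\sigma=\sigma_0e^{i/d}$, with an integer $0\le i\le3d^{0.7}$, such that $h_\sigma(y^*)\ge-\ln n$. If there is none, put $\sigma(y)=\sigma_0$. Thus $\sigma(y)$ depends only on $y^*$.

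Suppose that at most $d^{0.7}$ coordinates satisfy $\bar y_j<2b$. By (4.1) and (4.2),
$$i-2d^{0.7}-1\le h_{\sigma_0e^{i/d}}(y^*)+\ln n\le i,$$
so an admissible $i$ exists. Consecutive values of $h_\sigma(y^*)$ on the grid differ by $O(1)$, since $\sigma\partial_\sigma h_\sigma=2\operatorname{Var}Q$ in each coordinate. Using (4.2) to pass from $y^*$ to $y$, we get
$$h_{\sigma(y)}(y)=-\ln n+O(1).\tag{4.7}$$

Put $\tilde K(y,x)=p_{\sigma(y)}(y,x)$. Summing the estimates of Step 1 over $\Sigma$ shows that $\mathcal E_1$, $\mathcal E_2$ and $\mathcal E_3=\{(y,x):(y,x)\in\mathcal E_3(\sigma(y))\}$ are negligible for $\tilde K$.

*Step 3: Replacing $K$ by $\tilde K$.* Fix $x$ such that $J=J(x)$ has at most $d^{0.7}$ elements. Fix $y_J=(y_j)_{j\in J}$ with $|y_j-x_j|\le b$. A prime will denote the remaining $d'=d-|J|$ coordinates. We let $y'$ run through the box $\mathcal Y=\{\Vert y'-x'\Vert_\infty\le b\}$.

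On $\mathcal Y$ we have $\bar y_j>2b$ for all $j\notin J$. So $\sigma=\sigma(y)$ does not depend on $y'$, and (4.7) holds. Put $p_J=p_\sigma(y_J,x_J)$ and $\mu_J=\mu_\sigma(y_J)$. By (4.2),
$$\int_{\mathcal Y}\tilde K\,dy'=(1+o(1))\,p_J.\tag{4.8}$$

Split $z=\Vert x-y\Vert_2^2/2\sigma^2$ as $z_J+z'$, and put $\Delta=z-\mu_J-d'/2$. Let $g_{d'}$ be the gamma density with shape parameter $d'/2$. By Stirling's formula, $\sqrt{\pi d}\,g_{d'}\le1+o(1)$ everywhere, and $\sqrt{\pi d}\,g_{d'}=1+o(1)$ within distance $3d^{0.4}$ of $d'/2$.

The law of $\sum_{j\notin J}Q_j$ is within total variation distance $Cde^{-c\ell^2}$ of this gamma law. The variable $Q_0+\sum_{j\in J}Q_j$ has density at most $1$, mean $\mu_J+1$ and variance $O(d^{0.7})$. Convolving and applying Chebyshev's inequality, we find
$$\rho(z)=(1+o(1))(\pi d)^{-1/2}\qquad\text{for }|\Delta|\le d^{0.4}.$$

Define
$$\hat v=(\pi d)^{-1/2}(2\pi\sigma^2)^{d'/2}e^{z'}/p_J.$$
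By (4.2), (4.5) and (4.7),
$$\ln(n\hat v)=\Delta+O(\ln d),\qquad\text{and}\qquad v=(1+o(1))\,\hat v\quad\text{for }|\Delta|\le d^{0.4}.\tag{4.9}$$
For fixed $y$ the volume $v$ increases with the radius. So (4.9), applied at $\Delta=\pm d^{0.4}$, shows that $|\Delta|\le d^{0.4}$ outside $\mathcal E_4$.

We now use polar coordinates about $x'$. With $d\theta$ the uniform probability measure on the sphere,
$$dy'=(2\pi\sigma^2)^{d'/2}e^{z'}g_{d'}(z')\,dz'\,d\theta=p_J\,\sqrt{\pi d}\,g_{d'}(z')\,d\hat v\,d\theta.$$
Since $\kappa$ is nonincreasing and has integral $1$, it follows that
$$\int_{\mathcal Y}\mathbf 1_{\mathcal E_4^c}\,K\,dy'\le(1+o(1))\,p_J.\tag{4.10}$$

Suppose in addition that $|z_J-\mu_J|\le d^{0.4}$, which means that we are outside $\mathcal E_3$. Then $|\Delta|\le d^{0.4}$ implies $|z'-d'/2|\le2d^{0.4}$, and so $\sqrt{\pi d}\,g_{d'}(z')=1+o(1)$. For such radii, the fraction of directions that leave $\mathcal Y$ is at most $2de^{-c\ell^2}$, by the usual estimate for spherical caps. By (4.9), $n\hat v$ covers the interval $[e^{-\ell},e^{\ell}]$, and this range carries all but $o(1)$ of the mass of $\kappa$. Hence
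$$\int_{\mathcal Y}K\,dy'\ge(1-o(1))\,p_J.\tag{4.11}$$

Multiply (4.8), (4.10) and (4.11) by $|f(x)|^2$ and integrate over $y_J$ and $x$. The sets left out are negligible, so
$$\iint|f|^2K=(1+o(1))\iint|f|^2\tilde K+O(e^{-c\ell^2})\Vert f\Vert_2^2.\tag{4.12}$$

*Step 4: Replacing $\sigma(y)$ by $\sigma_0$.* Let $\mathcal O=[0,2b)\cup\{1/2\}$, with Lebesgue measure on the interval and unit mass at $1/2$. Define the nonnegative definite matrices
$$M_\sigma(t)=\mathcal T[p_\sigma(t,\cdot)+p_\sigma(1-t,\cdot)]\quad(t<2b),\qquad M_\sigma(1/2)=M_\sigma-\int_0^{2b}M_\sigma(t)\,dt.$$
Their integral over $\mathcal O$ is $M_\sigma$. For $t\in\mathcal O^d$ put $F_\sigma(t)=a^*\bigotimes_jM_\sigma(t_j)\,a$. Since $\sigma(y)$ depends only on $y^*$,
$$\iint|f|^2\tilde K=\int_{\mathcal O^d}F_{\sigma(t)}(t)\,dt,\qquad a^*M^{\otimes d}a=\int_{\mathcal O^d}F_{\sigma_0}(t)\,dt.\tag{4.13}$$

Let $\sigma_0\le\sigma\le\sigma_1:=\sigma_0\exp(3d^{-0.3})$. For $t<2b$ we have $M_\sigma(t)=2P(0)+\mathbb EG(\xi)$, where $\xi$ has density $p_\sigma(t,\cdot)$ and $G$ is as in the proof of Lemma 4.3. Thus
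$$\Vert\sigma\partial_\sigma M_\sigma(t)\Vert=2\,\Vert\mathbb E[(Q-\mathbb EQ)G(\xi)]\Vert\le CN^3b^2.$$
Together with (4.4), this gives
$$\int_{\mathcal O}\Vert\sigma\partial_\sigma M_\sigma(t)\Vert\,dt\le C(Nb)^3\le C\ell^4/d.$$

For hermitian $X$ and $Y\succeq0$ we have $|a^*(X\otimes Y)a|\le\Vert X\Vert\,a^*(I\otimes Y)a$. The product rule therefore yields
$$\int_{\mathcal O^d}|\sigma\partial_\sigma F_\sigma(t)|\,dt\le\frac{C\ell^4}{d}\sum_{j=1}^da^*\big(M_\sigma^{\otimes(j-1)}\otimes I\otimes M_\sigma^{\otimes(d-j)}\big)a\le C\ell^4\,a^*M^{\otimes d}a.$$
The last inequality uses $I\preceq2M$ and $M_\sigma\preceq(1+C\ell d^{-1.3})M$, both of which follow from (4.4).

Integrating with respect to $d\sigma/\sigma$ over $[\sigma_0,\sigma_1]$, we see that the two quantities in (4.13) differ by at most $C\ell^4d^{-0.3}a^*M^{\otimes d}a$. In view of (2.2), (4.6) and (4.12), the theorem is proved. ∎

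It remains to deduce Theorem 4.1(a). Its hypotheses give $n/D\ge(cd/\ell)^{d/3}$ and $\ln D\le de^d$. Hence
$$25^dD\ln^3(nd)/n\le e^{-d}$$
for large $d$. This is the only place where the growth of $m$ is restricted.

By Theorem 4.5 and (4.6), $\Vert\mathbb ET^w\Vert\le e^{C\ell}$. Theorem 3.1 with $\delta=1/d$ then shows that $\Vert T^w-\mathbb ET^w\Vert\le e^{-d/3}$ with probability at least $1-1/d$. On this event, Theorem 4.5 and (4.6) give
$$(1-o(1))\,M^{\otimes d}\preceq T^w\preceq(1+o(1))\,M^{\otimes d}.$$
Therefore, by Lemma 4.3,
$$\ln\operatorname{cond}(T^w)=d\ln\operatorname{cond}(M)+o(1)=4\pi^2\gamma\,d\sigma_0^3\big(3s_2+\sqrt{Ns_4}\big)+O(d\eta^5)+o(1).$$
The first term equals $\tau$, and $d\eta^5\to0$. This completes the proof. ∎

## References

[1] A. Abadie and G. W. Imbens. Large sample properties of matching estimators for average treatment effects. *Econometrica* 74, 2006.

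[2] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.* 31, 1960.

[3] R. F. Bass and K. Gröchenig. Random sampling of multivariate trigonometric polynomials. *SIAM J. Math. Anal.* 36, 2004.

[4] A. Dembo and I. Kontoyiannis. Source coding, large deviations, and approximate pattern matching. *IEEE Trans. Inform. Theory* 48, 2002.

[5] L. Devroye, L. Györfi, G. Lugosi and H. Walk. On the measure of Voronoi cells. arXiv:1512.04267.

[6] P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.* 23, 1987.

[7] H. G. Feichtinger, K. Gröchenig and T. Strohmer. Efficient numerical methods in non-uniform sampling theory. *Numer. Math.* 69, 1995.

[8] K. Gröchenig. Reconstruction algorithms in irregular sampling. *Math. Comp.* 59, 1992.

[9] K. Gröchenig, B. M. Pötscher and H. Rauhut. Learning trigonometric polynomials from random samples and exponential inequalities for eigenvalues of random matrices. arXiv:math/0701781.

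[10] A. Nordio, C.-F. Chiasserini and E. Viterbo. Reconstruction of multidimensional signals from irregular noisy samples. arXiv:0804.3255.

[11] D. Paulin, L. Mackey and J. A. Tropp. Efron–Stein inequalities for random matrices. *Ann. Probab.* 44, 2016.

[12] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

[13] S. Viel, L. Truquet and I. Yamane. Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.

[14] R. Zamir and K. Rose. Natural type selection in adaptive lossy compression. *IEEE Trans. Inform. Theory* 47, 2001.
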